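\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\V}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{The Exact Phase Transition of Robust-PhaseLift with Gross Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of $\V x_0\in\R^n$ from $m$ Gaussian intensity measurements when outliers raise a fraction $p\in(0,1/2)$ of them and lower a fraction $q\le p$. The locations and signs of the outliers are independent of the sensing vectors, and their magnitudes are adversarial. We determine the exact sampling threshold of the Robust-PhaseLift model. There is a number $\kappa^*(p,q)$, given by a scalar variational problem, such that a fixed signal is recovered exactly and stably when $n/m$ stays below $\kappa^*$, and is not recovered when $n/m$ stays above it. For an $s$-fraction of outliers with random signs, the result covers every $s\in(0,1)$ and shows that $10n/(1-s)^2$ measurements suffice. Earlier guarantees required $s<0.1185$ or $s<1/2$ and left the sampling constant unspecified. We also find the leading constant, as $s\to1$, for recovering all signals at once.
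\end{abstract}

\section{Introduction}

Phase retrieval asks for a vector $\V x_0\in\R^n$, up to sign, given the intensities
\[
b_i=\langle\V a_i,\V x_0\rangle^2,\qquad i=1,\dots,m.
\]
It models detectors in crystallography and optics that record the energy of a wave and lose its phase. The PhaseLift method \cite{CSV} makes the equations linear in $\V X_0=\V x_0\V x_0^\tp$ through the map $\cA(\V X)=(\V a_i^\tp\V X\V a_i)_{i\le m}$, whose adjoint is $\cA^*(\V y)=\sum_iy_i\V a_i\V a_i^\tp$. For independent standard Gaussian vectors $\V a_i$, which we assume throughout, it succeeds with $O(n)$ measurements \cite{CL}.

Real data contain both small noise $\V\omega$ and gross outliers $\V z$:
\begin{equation}\label{model}
\V b=\cA(\V X_0)+\V\omega+\V z,\qquad \|\V z\|_0=sm .
\end{equation}
The standard convex estimator for such data is the Robust-PhaseLift model
\begin{equation}\label{RPL}
\text{minimize}\quad\|\cA(\V X)-\V b\|_1\qquad\text{subject to}\quad\V X\succeq0 .
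\end{equation}

Hand \cite{Hand} showed that \eqref{RPL} tolerates a small constant fraction of outliers. Li, Sun and Chi \cite{LSC} treated low-rank matrices and outliers with Rademacher signs. Huang, Li and Xu \cite{HLX} obtained an explicit fraction. For a fixed support and Rademacher signs, they proved exact and stable recovery when $s<s^*-2\gamma$, $s^*\approx0.1185$, and $m\ge C\gamma^{-2}\ln(\gamma^{-1})n$. Their counterexample above $s^*$ chooses the support and signs after seeing the $\V a_i$, so it does not limit the model of their recovery theorem. The best guarantee we know for \eqref{RPL} is due to Sun and Xu \cite[Theorem 1.3]{SX}. In rank one, it allows any fixed outlier vector with $s<1/2$ when $m\ge C(1-2s)^{-2}n$.

These are sufficient conditions with unspecified constants. They leave open for which pairs $(m/n,s)$ the model \eqref{RPL} succeeds. In linear problems, random signs are known to permit a fraction of errors close to one \cite{WM,NT}, and sharp bounds are available for unstructured random operators \cite{FM,MT}. For PhaseLift without outliers, Abbasi, Salehi and Hassibi \cite{ASH} report a transition at $m=3n$, obtained by replacing $\V a_i\V a_i^\tp$ with a Gaussian matrix. We make no such replacement. We answer the question for the rank-one measurements themselves, with matching recovery and failure theorems.

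A dual certificate $\cA^*(\V y)$ has to annihilate $\V x_0$ and be positive semidefinite. Gordon's inequality turns the first requirement into one scalar inequality, and the Marchenko--Pastur equation turns the second into another. The main difficulty is to prove that these two inequalities are sufficient. An optimal $\V y$ depends on all of the $\V a_i$, and this dependence could create an isolated negative eigenvalue that the limiting spectrum does not detect. We obtain $\V y$ from an auxiliary convex program and condition on its minimizer, in the spirit of the Kac--Rice analyses in \cite{MBB,AMS}. Only one direction then remains in doubt. We control it by an inequality for products of correlated normal variables, the same distribution that underlies \cite{HLX}.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\circ$ for the entrywise product. We set $\sgn(0)=0$. The tangent space is $T=\{\V x_0\V v^\tp+\V v\V x_0^\tp:\V v\in\R^n\}$, and $\V H_T,\V H_{T^\perp}$ are the components of a symmetric matrix $\V H$. The map $\cA_J$ keeps the coordinates in $J$. ``With high probability'' (w.h.p.) means with probability tending to one as $m\to\infty$.

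Section \ref{s:main} states the results. Section \ref{s:profile} describes the optimizer of the variational problem and proves a lower bound on $T$. Section \ref{s:dual} constructs the dual certificate. Recovery is proved in Section \ref{s:proof} and failure in Section \ref{s:counter}. Appendix \ref{s:app} contains the cited tools and the proofs of the two propositions.

\section{Main Results}\label{s:main}

Let $m\to\infty$ and $n=n(m)\ge2$. Fix a signal $\V x_0\neq\V 0$ and a sign pattern $\V\sigma\in\{-1,0,1\}^m$, and let $\V z$ be any vector with $\sgn(\V z)=\V\sigma$. The magnitudes $|z_i|$ may depend on the $\V a_i$. We assume that the proportions of entries $1$ and $-1$ in $\V\sigma$ tend to $p$ and $q$, where
\begin{equation}\label{pq}
0<p<\tfrac12,\qquad0\le q\le p,\qquad s=p+q .
\end{equation}
After conditioning on the signs, the Rademacher model of \cite{HLX} is the case $p=q=s/2$, with any $s\in(0,1)$. Purely positive outliers are the case $q=0$.

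Let $g,\xi,\sigma$ be independent, where $g,\xi\sim\mathcal N(0,1)$ and $\sigma$ equals $1,-1,0$ with probabilities $p,q,1-s$. Put
\[
\varphi(y)=\frac{y}{1+y}.
\]

\begin{definition}\label{def}
The threshold $\kappa^*=\kappa^*(p,q)$ is the supremum of all $\kappa\ge0$ for which there are $t\in(0,1)$ and a random variable $Y$, jointly distributed with $(g,\xi,\sigma)$, such that
\begin{gather}
|Y|\le t,\qquad Y=-t\sigma\ \text{ on }\{\sigma\ne0\},\label{box}\\
\E[Yg^2]=0,\qquad\E\varphi(Y)\ge\kappa,\qquad\E[Yg\xi]\ge\sqrt{\kappa\,\E[Y^2g^2]} .\label{cons}
\end{gather}
\end{definition}

By Jensen's inequality, $Y$ may be taken to be a function of $(g,\xi,\sigma)$. For each $\kappa$ the conditions are convex in $(t,Y)$.

\begin{theorem}\label{t:exact}
Let $\gamma>0$, $n\le(\kappa^*-\gamma)m$ and $\V\omega=\V 0$. Then w.h.p., for every $\V z$ with sign pattern $\V\sigma$, the unique solution of \eqref{RPL} is $\V X_0$.
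\end{theorem}

Stability holds in the same range.

\begin{theorem}\label{t:stable}
Let $\gamma>0$ and $n\le(\kappa^*-\gamma)m$. There is $C=C(p,q,\gamma)$ such that w.h.p., for every $\V z$ with sign pattern $\V\sigma$ and every $\V\omega$, each solution of \eqref{RPL} satisfies
\[
\|\widehat{\V X}-\V X_0\|_*\le C\,\frac{\|\V\omega\|_1}{m}.
\]
\end{theorem}

The next theorem shows that $\kappa^*$ cannot be increased.

\begin{theorem}\label{t:fail}
Let $\gamma>0$, $n\ge(\kappa^*+\gamma)m$ and $\V\omega=\V 0$. Then w.h.p., for every $\V z$ with sign pattern $\V\sigma$, the matrix $\V X_0$ is not a solution of \eqref{RPL}.
\end{theorem}

To describe the size of the threshold, define
\[
c_f=\max\Big\{\min\big(\tfrac12\E\psi,\ \E[\psi g\xi]\big):\ \psi=\psi(g,\xi),\ |\psi|\le1,\ \E[\psi g^2]=0\Big\}.
\]

\begin{proposition}\label{p:size}
We have $0.32<c_f<0.38$ and $c_f^2(1-2p)^2\le\kappa^*(p,q)\le1/2$. For Rademacher signs,
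\[
c_f^2(1-s)^2\le\kappa^*(s/2,s/2)\le c_f^2(1-s)^2/s .
\]
\end{proposition}

Thus $m\ge10n/(1-2p)^2$ always suffices. For Rademacher signs this reads $m\ge10n/(1-s)^2$, and $m\ge13n$ covers the whole range $s\le0.1185$.

The guarantees in \cite{HLX,SX} hold for all signals simultaneously. We can also give such a guarantee for every $s<1$, with a constant that is sharp as $s\to1$. Put
\[
c_u=\frac12\min_{r\ge0}\frac{\E|g^2-r|}{1+r}\approx0.2385 .
\]

\begin{theorem}\label{t:unif}
Let $\V z$ have a fixed support of size $sm$, $s<1$, and independent Rademacher signs.
\begin{itemize}
\item[(a)] There are absolute constants $c,C>0$ with the following property. If $0<\epsilon<1$ and
\[
n\le\min\big\{(1-\epsilon)c_u^2(1-s)^2,\ c\epsilon^2(1-s)\big\}\,m,
\]
then with probability at least $1-Ce^{-c\epsilon^2(1-s)^2m}$, for all $\V x_0$, all outlier magnitudes and all $\V\omega$,
\[
\|\widehat{\V X}-\V X_0\|_*\le\frac{8}{\epsilon c_u(1-s)}\cdot\frac{\|\V\omega\|_1}{m}.
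\]
\item[(b)] If $s\in(0,1)$ is fixed, $\V\omega=\V 0$, and $n/m$ has a finite limit $\kappa>c_u^2(1-s)^2/s$, then w.h.p.\ there is an $\V x_0$ for which $\V X_0$ is not a solution of \eqref{RPL}.
\end{itemize}
\end{theorem}

As $s\to1$, one signal therefore needs $(c_f^{-2}+o(1))n/(1-s)^2$ measurements, with $c_f^{-2}<10$. All signals together need $(c_u^{-2}+o(1))n/(1-s)^2$, with $c_u^{-2}\approx17.6$.

\begin{remark}
Theorems \ref{t:exact}--\ref{t:fail} are asymptotic and concern a fixed signal. We determine the uniform threshold only in the limit $s\to1$. We do not treat complex signals, higher rank or $q>p$, for which \cite{SX} gives sufficient conditions when $s<1/2$. Nor do we treat supports chosen after seeing the $\V a_i$, which are studied for nonconvex estimators in \cite{HLX2}.
\end{remark}

\section{Optimal Profile and Robust Lower Bound}\label{s:profile}

In the proofs of Theorems \ref{t:exact}--\ref{t:fail}, rotation invariance lets us take $\V x_0$ to be a multiple of the first basis vector $\V e_1$. Write $g_i=\langle\V a_i,\V e_1\rangle$. In this section and the next, $\kappa=\kappa^*$.

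\subsection{The Optimal Profile}

The variable $Y$ in Definition \ref{def} represents a typical coefficient of the dual certificate. The following proposition, proved in Appendix \ref{a:profile}, describes the optimal one.

\begin{proposition}\label{p:profile}
There are $t\in(0,1)$, $\theta>0$, $\lambda>0$ and $h\in\R$ with the following properties. Set $Y=-t\sigma$ on $\{\sigma\neq0\}$,
\begin{equation}\label{Y}
Y=\arg\max_{|y|\le t}\big\{2yg\xi-hyg^2-\theta y^2g^2+\lambda\varphi(y)\big\}\quad\text{on }\{\sigma=0\},
\end{equation}
and $W=\xi-\theta gY$. Then:
\begin{itemize}
\item[(a)] $\E[Yg^2]=0$ and $\E\varphi(Y)=\theta\,\E[Yg\xi]=\theta^2\E[Y^2g^2]=\kappa$, so that $\E[YgW]=0$;
\item[(b)] $\PP(|Y|<t)>\kappa$;
\item[(c)] $Q:=\E[\varphi(Y)(W+\mu g)^2]>0$ for some $\mu\in\R$.
\end{itemize}
\end{proposition}

Part (c) is the inequality that excludes an isolated negative eigenvalue. By (b), we can fix $\gamma_0>0$ such that
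\begin{equation}\label{gamma0}
\PP(|Y|<t-\gamma_0)>\kappa+\gamma_0 .
\end{equation}

\subsection{A Lower Bound on the Tangent Space}

The next lemma takes the place of the robust outlier bound condition of \cite{HLX}. It is a form of the robustness of Gaussian frames to erasures \cite{Wang}.

\begin{lemma}\label{l:lower}
Let $n\le\kappa m$. There is $c_1=c_1(\kappa,\gamma_0)>0$ such that w.h.p.\ $\|\sum_i\V a_i\V a_i^\tp\|\le9m$ and
\[
\|\cA_J(\V H)\|_1\ge c_1m\|\V H\|_F\qquad\text{for all }\V H\in T\text{ and all }J\text{ with }|J|\ge(\kappa+\gamma_0)m .
\]
\end{lemma}

\begin{proof}
The norm bound is standard, and we work on the event where it holds. Let $N=\lceil(\kappa+\gamma_0/2)m\rceil$ and $0<\tau<1$. Suppose a unit vector $\V v$ satisfies $|\langle\V a_i,\V v\rangle|\le\tau$ on a set $I$ of $N$ indices. Then the nearest point $\V v'$ of a $\tau$-net of the sphere satisfies $\sum_{i\in I}\langle\V a_i,\V v'\rangle^2\le16\tau^2m$. For fixed $I$ and $\V v'$ this has probability at most $(C\tau)^N$, where $C=C(\kappa)$, by a volume bound. The total probability is at most $2^m(3/\tau)^n(C\tau)^N$, which tends to zero for small $\tau$ because $N-n\ge\gamma_0m/2$.

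Decrease $\tau$ so that w.h.p.\ at most $\gamma_0m/4$ indices have $|g_i|\le\tau$. For $\V H=\V e_1\V v^\tp+\V v\V e_1^\tp$, at least $\gamma_0m/4$ indices of $J$ then satisfy
\[
|\V a_i^\tp\V H\V a_i|=2|g_i|\,|\langle\V a_i,\V v\rangle|\ge2\tau^2\|\V v\|\ge\tau^2\|\V H\|_F .\qedhere
\]
\end{proof}

\section{Dual Certificates}\label{s:dual}

As in \cite{CSV,CL,Hand,HLX}, we use an inexact certificate. Its coefficients must lie in
\[
\cB_t=\{\V y\in[-t,t]^m:\ y_i=-t\sigma_i\text{ whenever }\sigma_i\ne0\},
\]
which is $t$ times the subdifferential of $\|\cdot\|_1$ at $-\V z$.

\begin{lemma}\label{l:dual}
Let $n\le(\kappa-\gamma)m$ and $c_0=\frac12\min(Q,\gamma)$. For every $\Delta>0$, w.h.p.\ there is $\V y\in\cB_t$ such that $\V Y=\cA^*(\V y)/m$ satisfies
\begin{equation}\label{cert}
\V Y_{T^\perp}\succeq c_0\V I_{T^\perp},\qquad\|\V Y_T\|_F\le\Delta,\qquad\#\{i:|y_i|\le t-\gamma_0\}\ge(\kappa+\gamma_0)m .
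\end{equation}
\end{lemma}

We build $\V y$ in the critical dimension $d=\lfloor\kappa m\rfloor$. Let $\V G$ be an $m\times d$ standard Gaussian matrix whose $i$th row begins with the last $n-1$ coordinates of $\V a_i$ and is completed by new independent entries. It is independent of $\V g=(g_i)$. Define the convex function
\[
L(\V w)=\max_{\V y\in\cB_t}\sum_{i=1}^m\big[2y_ig_iw_i-hy_ig_i^2+\lambda\varphi(y_i)\big],\qquad\V w\in\R^m .
\]
Since $\varphi''\le-1/4$ on $[-t,t]$, the maximizer $\V y(\V w)$ is unique. Its $i$th coordinate is a function $\mathsf y(g_i,w_i,\sigma_i)$ that is $8|g_i|/\lambda$-Lipschitz in $w_i$. Moreover $\nabla L(\V w)=2\V g\circ\V y(\V w)$, and strong concavity gives
\begin{equation}\label{strong}
L(\V w)\ge L(\V w')+2\langle\V g\circ\V y(\V w'),\V w-\V w'\rangle+\tfrac\lambda8\|\V y(\V w)-\V y(\V w')\|^2 .
\end{equation}
Comparing first-order conditions with \eqref{Y} shows that $Y=\mathsf y(g,W,\sigma)$.

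For a small $\epsilon>0$ and an independent $\V\chi\sim\mathcal N(0,\V I_d)$, our construction is
\begin{equation}\label{aux}
\hat{\V v}=\arg\min_{\V v\in\R^d}\Big\{L(\V G\V v)+\frac{\epsilon m}2\|\V v\|^2+\epsilon\sqrt m\langle\V\chi,\V v\rangle\Big\},\qquad\hat{\V w}=\V G\hat{\V v},\qquad\V y=\V y(\hat{\V w}).
\end{equation}
With $\V u=\V g\circ\V y$, the minimizer satisfies
\begin{equation}\label{stat}
2\V G^\tp\V u+\epsilon m\hat{\V v}+\epsilon\sqrt m\,\V\chi=\V 0 .
\end{equation}

\subsection{Boundedness of $\|\V Y_T\|_F$}

We first identify the empirical law of the coefficients.

\begin{lemma}\label{l:law}
Let $0<\eta<1$. For every sufficiently small fixed $\epsilon>0$, w.h.p.\ $|\|\hat{\V v}\|-1|<\eta$, and the empirical law of $(g_i,\hat w_i,y_i)_{i\le m}$ is at quadratic Wasserstein distance less than $\eta$ from the law of $(g,W,Y)$.
\end{lemma}

\begin{proof}
We apply Lemma \ref{l:gordon} conditionally on $\V g$, with its Gaussian vectors $\V\xi\in\R^m$ and $\V\zeta\in\R^d$. Let $y_i^*$ be the value of $Y$ at $(g_i,\xi_i,\sigma_i)$, and put $\V u^*=\V g\circ\V y^*$ and $\V w^*=\V\xi-\theta\V u^*$. Then $\V y^*=\V y(\V w^*)$. By the law of large numbers, the empirical law of $(g_i,w_i^*,y_i^*)$ converges to that of $(g,W,Y)$ in Wasserstein distance. By Proposition \ref{p:profile}(a),
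\begin{equation}\label{lln}
L(\V w^*)=\lambda\kappa m+o(m),\quad\langle\V u^*,\V w^*\rangle=o(m),\quad\theta^2\|\V u^*\|^2=\kappa m+o(m)=\|\V\zeta\|^2+o(m).
\end{equation}
These errors are in probability and depend only on $\V g,\V\xi,\V\zeta$.

\textbf{Step 1: The minimum value.} Apply Lemma \ref{l:gordon}(b) to $\min_{\|\V v\|\le2}L(\V G\V v)$, with maximization variable $2\V g\circ\V y$. In the comparison problem choose $\V v=-\V\zeta/\|\V\zeta\|$ and use $\|\V g\circ\V y\|\ge\langle\V g\circ\V y,\V u^*\rangle/\|\V u^*\|$. This bounds its value by
\[
L\big(\V\xi-\|\V\zeta\|\V u^*/\|\V u^*\|\big)=\lambda\kappa m+o(m),
\]
where we used \eqref{lln} and the fact that $L$ is $2\|\V g\|$-Lipschitz. On the ball $\|\V v\|\le2$, the last two terms of \eqref{aux} have total size at most $4\epsilon m$ w.h.p. Hence the minimizer $\V v'$ of \eqref{aux} over this ball satisfies $L(\V G\V v')\le(\lambda\kappa+9\epsilon)m$ w.h.p.

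\textbf{Step 2: Near-minimizers of the comparison problem.} Consider any pair $(\V v,\V w)$ with
\[
\rho:=\|\V v\|\le2,\qquad L(\V w)\le(\lambda\kappa+9\epsilon)m,\qquad\|\V w-\rho\V\xi\|\le\rho\|\V\zeta\| .
\]
Expanding $\V w-\rho\V\xi=(\V w-\rho\V w^*)-\rho\theta\V u^*$ and using \eqref{lln}, we get
\[
\|\V w-\rho\V w^*\|^2\le2\rho\theta\langle\V u^*,\V w\rangle+\rho^2o(m).
\]
In particular $\langle\V u^*,\V w\rangle\ge-o(m)$; this also holds if $\rho=0$, since then $\V w=\V 0$. On the other hand, \eqref{strong} with $\V w'=\V w^*$ gives
\[
2\langle\V u^*,\V w\rangle+\tfrac\lambda8\|\V y(\V w)-\V y^*\|^2\le9\epsilon m+o(m).
\]
So w.h.p.\ all such pairs satisfy, with $C=C(p,q)$,
\begin{equation}\label{close}
\|\V y(\V w)-\V y^*\|^2+\|\V w-\rho\V w^*\|^2\le C\epsilon m .
\end{equation}

By \eqref{close} and the Lipschitz bound on $\mathsf y$, we have $m^{-1}\|\V y(\rho\V w^*)-\V y^*\|_1\le C'\sqrt\epsilon$. The left side is w.h.p.\ Lipschitz in $\rho$ with a bounded constant. It therefore converges uniformly on $[0,2]$ to the continuous function $\E|\mathsf y(g,\rho W,\sigma)-Y|$.

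This function vanishes only at $\rho=1$. Indeed, on the event $\{|Y|<t\}$, which has positive probability, we have $2gW-hg^2+\lambda\varphi'(Y)=0$. There $\mathsf y(g,\rho W,0)=Y$ forces $(\rho-1)gW=0$. But $W=0$ would determine $Y$, and then $\xi$, as a function of $g$, which is a null event. Hence $|\rho-1|$ is as small as we wish when $\epsilon$ is small.

\textbf{Step 3: Comparison.} Let $\cK$ be the closed set of pairs with $\|\V v\|\le2$ and $L(\V w)\le(\lambda\kappa+9\epsilon)m$ for which $(\V v,\V w,\V y(\V w))$ violates the conclusion of the lemma. For small $\epsilon$, Step 2 and Lemma \ref{l:gordon}(a) show that w.h.p.\ $\cK$ contains no pair $(\V v,\V G\V v)$. Thus $\V v'$ satisfies the conclusion. In particular $\|\V v'\|<2$, so $\V v'=\hat{\V v}$ by convexity.
\end{proof}

From now on take $\epsilon\le\eta$ as in Lemma \ref{l:law}. Write $o_\eta(1)$ for a quantity that is w.h.p.\ bounded by a constant tending to zero with $\eta$. Wasserstein convergence controls continuous functions of quadratic growth, so
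\begin{equation}\label{moments}
\begin{aligned}
\tfrac1m\textstyle\sum_iy_ig_i^2&=o_\eta(1),&\tfrac1m\|\V u\|^2&=\kappa/\theta^2+o_\eta(1),\\
\tfrac1m\textstyle\sum_i\varphi(y_i)&=\kappa+o_\eta(1),\qquad&\tfrac1m\textstyle\sum_i\varphi(y_i)(\hat w_i+\mu g_i)^2&=Q+o_\eta(1).
\end{aligned}
\end{equation}
By \eqref{stat}, we also have $\|\V G^\tp\V u\|\le2\epsilon m$ w.h.p. The first column of $m\V Y$ consists of $\sum_iy_ig_i^2$ and the first $n-1$ entries of $\V G^\tp\V u$. Hence $\|\V Y_T\|_F=o_\eta(1)$. For small $\eta$, the last condition in \eqref{cert} follows from \eqref{gamma0} and the portmanteau theorem.

\subsection{Positive Definiteness of $\V Y_{T^\perp}$}

We begin with a bound for coefficients that are independent of the Gaussian matrix.

\begin{lemma}\label{l:quad}
Fix $t<1$ and $K,\eta>0$. Let $\V y\in[-t,t]^m$ and $\V w\in\R^m$ be deterministic, with $\|\V w\|^2\le Km$, and let $\V P$ be the orthogonal projection onto a fixed hyperplane. Let $\V\Gamma$ be an $m\times k$ standard Gaussian matrix, $k\le m$. There are $c,C>0$, depending only on $t,K,\eta$, such that with probability at least $1-Ce^{-cm}$,
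\begin{equation}\label{quad}
\sum_iy_i(\beta\V w+\V P\V\Gamma\V v)_i^2>\beta^2\sum_i\varphi(y_i)w_i^2+\|\V v\|^2\Big(\sum_i\varphi(y_i)-k\Big)-\eta m
\end{equation}
whenever $\beta^2+\|\V v\|^2=1$.
\end{lemma}

\begin{proof}
For $y>-1$ and real $r,r'$,
\begin{equation}\label{square}
yr^2+(r-r')^2-\varphi(y)r'^2=\frac{((1+y)r-r')^2}{1+y}\ge0 .
\end{equation}
So any $\V r$ with $\|\V r-\|\V v\|\V\xi\|\le\|\V v\|\|\V\zeta\|$ satisfies
\[
\sum_iy_i(\beta\V w+\V P\V r)_i^2\ge\sum_i\varphi(y_i)(\beta\V w+\|\V v\|\V P\V\xi)_i^2-\|\V v\|^2\|\V\zeta\|^2 .
\]
Fix $\delta>0$. By Bernstein's inequality, outside an event of exponentially small probability, each of
\[
\|\V\xi\|^2-m,\quad\|\V\xi-\V P\V\xi\|^2,\quad\sum_i\varphi(y_i)w_i\xi_i,\quad\sum_i\varphi(y_i)(\xi_i^2-1),\quad\|\V\zeta\|^2-k
\]
is at most $\delta m$ in absolute value. For small $\delta$, \eqref{quad} then holds with $\V r$ in place of $\V\Gamma\V v$. Apply Lemma \ref{l:gordon}(a) to the closed set of pairs $(\V v,\V r)$, $\|\V v\|\le1$, for which it fails for one of the two values of $\beta$.
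\end{proof}

\begin{proof}[Proof of Lemma \ref{l:dual}]
Only the first condition in \eqref{cert} remains.

\textbf{Part 1: Conditioning on the minimizer.} Condition on $\V g$, and assume $\max_ig_i^2\le4\ln m$, which holds w.h.p. The Hessian $\V D(\V w)$ of $L$ is diagonal and exists off finitely many hyperplanes. It satisfies $0\preceq\V D\preceq(64\lambda^{-1}\ln m)\V I$.

For fixed $\V G$, equation \eqref{stat} says that $\V\chi=F(\hat{\V v})$, where
\[
F(\V v)=-\frac{\V G^\tp\nabla L(\V G\V v)+\epsilon m\V v}{\epsilon\sqrt m}.
\]
By strong convexity, $F$ is a bi-Lipschitz bijection of $\R^d$. A change of variables shows that $(\V G,\hat{\V v})$ has density proportional to
\begin{equation}\label{density}
\exp\big(-\tfrac12\|\V G\|_F^2-\tfrac12\|F(\V v)\|^2\big)\det\big(\V G^\tp\V D(\V G\V v)\V G+\epsilon m\V I\big).
\end{equation}

Choose, as a measurable function of $\hat{\V v}$, an orthonormal basis $\V f_1=\hat{\V v}/\|\hat{\V v}\|,\V f_2,\dots,\V f_d$ such that the span of $\V f_1,\dots,\V f_n$ contains $\R^{n-1}\times\{\V 0\}$. Put $\V B=\V G[\V f_2,\dots,\V f_d]$. Given $(\hat{\V v},\hat{\V w})$, the quantities $\V G\V f_1$, $\V y$, $\V u$ and $\V D$ are fixed. By \eqref{density}, $\V B$ has conditional density proportional to
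\[
\exp\Big(-\frac12\|\V B\|_F^2-\frac{2\|\V B^\tp\V u\|^2}{\epsilon^2m}\Big)\,e^{f(\V B)},\qquad f(\V B)=\ln\det(\V G^\tp\V D\V G+\epsilon m\V I).
\]
The first factor defines a centered Gaussian law $\PP_0$ with covariance at most the identity. Let $\V P$ project onto $\V u^\perp$. Under $\PP_0$, the matrix $\V P\V B$ has the law of $\V P$ times a standard Gaussian matrix.

\textbf{Part 2: Removing the determinant.} The function $f$ is the sum of $\ln(x^2+\epsilon m)$ over the singular values $x$ of $\V D^{1/2}\V G$. Since $2x/(x^2+\epsilon m)\le(\epsilon m)^{-1/2}$, it is $\Lambda$-Lipschitz in the Frobenius norm, with $\Lambda^2=d\|\V D\|/(\epsilon m)=O(\ln m)$. Gaussian concentration and Jensen's inequality give
\[
\E_0e^{2f}\le e^{2\Lambda^2+2\E_0f}\le e^{2\Lambda^2}(\E_0e^f)^2 .
\]
By Cauchy--Schwarz, every event $E$ has conditional probability at most $e^{\Lambda^2}\PP_0(E)^{1/2}$. The factor $e^{\Lambda^2}$ is polynomial in $m$, so exponentially unlikely events remain unlikely.

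Let $\V B'$ consist of the first $n-1$ columns of $\V B$, and let $\tilde{\V w}=(\hat{\V w}+\mu\V g)/\|\hat{\V v}\|$. The event in Lemma \ref{l:law} is determined by $(\V g,\hat{\V v},\hat{\V w})$, and on it $\|\tilde{\V w}\|^2=O(m)$. We conclude that w.h.p.\ \eqref{quad} holds for our $\V y$, with $\V w=\tilde{\V w}$, $\V\Gamma=\V B'$ and $k=n-1$.

\textbf{Part 3: The quadratic form.} Write $\mathsf q(\V r)=m^{-1}\sum_iy_ir_i^2$. We must bound $\mathsf q(\V G\V x)$ from below for unit vectors $\V x\in\R^{n-1}\times\{\V 0\}$. Let $(\beta,\V v)$ be the coordinates of $\V x$ in $\V f_1,\dots,\V f_n$, and let $\tau=\beta\mu/\|\hat{\V v}\|$. Then $\V G\V x+\tau\V g=\beta\tilde{\V w}+\V B'\V v$, and
\[
\mathsf q(\V G\V x+\tau\V g)-\mathsf q(\V G\V x)=\frac{2\tau}m\langle\V G^\tp\V u,\V x\rangle+\frac{\tau^2}m\sum_iy_ig_i^2=o_\eta(1).
\]
Also $\|\V B'-\V P\V B'\|\le\|\V G^\tp\V u\|/\|\V u\|=o_\eta(1)\sqrt m$, and $\|\V G\|\le3\sqrt m$ w.h.p. By \eqref{quad} and \eqref{moments}, uniformly in $\V x$,
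\[
\mathsf q(\V G\V x)=\mathsf q(\beta\tilde{\V w}+\V P\V B'\V v)+o_\eta(1)\ge\beta^2Q+\|\V v\|^2\gamma-o_\eta(1)\ge2c_0-o_\eta(1).
\]
A sufficiently small $\eta$ gives all three conditions in \eqref{cert}.
\end{proof}

\section{Proof of Main Results}\label{s:proof}

\subsection{Core Lemma}

\begin{lemma}\label{l:core}
Let $\beta=\min(\gamma_0,c_0/18)$. Suppose that the conclusions of Lemma \ref{l:lower} hold and that some $\V y\in\cB_t$ satisfies \eqref{cert} with $\Delta=\beta c_1/2$. Then, whenever $\V X_0+\V H\succeq0$ and $\sgn(\V z)=\V\sigma$,
\[
\|\cA(\V H)-\V z\|_1-\|\V z\|_1\ge c_2m\|\V H\|_*,\qquad c_2=\min(c_0/2,\ \beta c_1/3).
\]
\end{lemma}

\begin{proof}
Put $\V r=\cA(\V H)$ and $J=\{i:|y_i|\le t-\gamma_0\}$. If $\sigma_i\ne0$, then $t(|r_i-z_i|-|z_i|)\ge y_ir_i$. If $\sigma_i=0$, then $t|r_i|\ge y_ir_i+(t-|y_i|)|r_i|$. Summing over $i$ gives
\[
\frac tm\big(\|\V r-\V z\|_1-\|\V z\|_1\big)\ge\langle\V Y,\V H\rangle+\frac\beta m\|\cA_J(\V H)\|_1 .
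\]
Since $\V H_{T^\perp}\succeq0$, we have
\[
\langle\V Y,\V H\rangle\ge c_0\Tr\V H_{T^\perp}-\Delta\|\V H_T\|_F,\qquad\frac1m\|\cA_J(\V H)\|_1\ge c_1\|\V H_T\|_F-9\Tr\V H_{T^\perp}.
\]
The right side of the first display is therefore at least $\frac{c_0}2\|\V H_{T^\perp}\|_*+\frac{\beta c_1}2\|\V H_T\|_F$. Finally, $t<1$ and $\|\V H_T\|_*\le\sqrt2\|\V H_T\|_F$.
\end{proof}

\subsection{Proof of Theorem \ref{t:exact} and Theorem \ref{t:stable}}

The constants $c_0,c_1,\gamma_0$ do not depend on $\Delta$. So Lemmas \ref{l:lower} and \ref{l:dual} show that the hypotheses of Lemma \ref{l:core} hold w.h.p. If $\widehat{\V X}=\V X_0+\V H$ solves \eqref{RPL}, then $\|\cA(\V H)-\V z-\V\omega\|_1\le\|\V z+\V\omega\|_1$, and hence
\begin{equation}\label{basic}
\|\cA(\V H)-\V z\|_1-\|\V z\|_1\le2\|\V\omega\|_1 .
\end{equation}
This proves Theorem \ref{t:stable} with $C=2/c_2$. For $\V\omega=\V 0$, Lemma \ref{l:core} says that $\V X_0$ is the strict minimizer, which is Theorem \ref{t:exact}.\qed

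\subsection{Proof of Theorem \ref{t:unif}(a)}

Let $S$ be the support of $\V z$, let $\V Z=\sum_{i\in S}\sigma_i\V a_i\V a_i^\tp$, and now put $t=c_u(1-s)$. By convexity,
\begin{equation}\label{dirder}
\|\cA(\V H)-\V z\|_1-\|\V z\|_1\ge\|\cA_{S^c}(\V H)\|_1-\langle\V Z,\V H\rangle .
\end{equation}

We bound the first term as in \cite{SX}. The matrix $\V H=\widehat{\V X}-\V X_0$ has at most one negative eigenvalue. Let $r_+$ and $r_-$ be the traces of its positive and negative parts. Jensen's inequality gives
\[
\E|\V a^\tp\V H\V a|\ge\E|r_+-r_-g^2|\ge2c_u\|\V H\|_*
\]
for an independent standard Gaussian vector $\V a$. By Lemma \ref{l:SX}, with the required probability, $\|\cA_{S^c}(\V H)\|_1\ge(2-\epsilon/4)tm\|\V H\|_*$ for all such $\V H$.

For the second term, apply Lemma \ref{l:gordon}(a) and \eqref{square} with $y_i=\pm t\sigma_i$ and unit vectors $\V v\in\R^n$. By the symmetry of the signs,
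\[
\PP\big(\|\V Z\|\ge(2-\epsilon/2)tm\big)\le4\,\PP\Big(\|\V\zeta\|^2-\sum_{i\in S}\varphi(t\sigma_i)\xi_i^2\ge(2-\epsilon/2)t^2m\Big).
\]
The variable on the right has mean $n+smt^2/(1-t^2)\le(2-\epsilon)t^2m$, because $t^2\le1-s$. The terms $\varphi(t\sigma_i)\xi_i^2$ have sub-exponential norm $O(t)$, and $n\le t^2m$. Bernstein's inequality therefore bounds the probability by $Ce^{-c\epsilon^2t^2m}$.

Outside these events, the right side of \eqref{dirder} is at least $\epsilon tm\|\V H\|_*/4$. Now use \eqref{basic}.\qed

\section{Failure Beyond the Threshold}\label{s:counter}

\subsection{Proof of Theorem \ref{t:fail}}

Put $\kappa=\kappa^*+\gamma/2$, $\eta=\gamma/4$ and $d=\lfloor\kappa m\rfloor$, so that $d\le n-1$ for large $m$. Let the rows of $\V G$ be the coordinates $2,\dots,d+1$ of the $\V a_i$. If $\V X_0$ solves \eqref{RPL} for some $\V z$ with sign pattern $\V\sigma$, the optimality conditions give $\V y\in\cB_1$ with $\cA^*(\V y)\succeq0$ and $\cA^*(\V y)\V e_1=\V 0$. In particular,
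\begin{equation}\label{kkt}
\sum_iy_ig_i^2=0,\qquad\V G^\tp(\V g\circ\V y)=\V 0,\qquad\V G^\tp\diag(\V y)\V G\succeq0 .
\end{equation}
We show that w.h.p.\ no such $\V y$ exists.

\textbf{Step 1: The semidefinite condition.} Let $\tau_0=1/(1+p)$. We claim that w.h.p.\ every $\V y\in\cB_1$ with $\V G^\tp\diag(\V y)\V G\succeq0$ satisfies
\begin{equation}\label{bulk}
\max_{0\le\tau\le\tau_0}\frac1m\sum_i\varphi(\tau y_i)\ge\kappa-\eta .
\end{equation}
The proof uses the fact that spectral distributions concentrate at speed $m^2$, as in \cite{GZ}.

Suppose $\V y$ violates \eqref{bulk}. Round its entries up to a fixed finite grid in $[-1,1]$ that contains $\pm1$ and has mesh at most $\eta(1-\tau_0)^2/2$. Rounding up preserves semidefiniteness. The rounded vector $\V y'$ satisfies
\begin{equation}\label{grid}
\frac1m\sum_i\varphi(\tau y_i')\le\kappa-\eta/2\qquad(0<\tau<1).
\end{equation}
For $\tau\le\tau_0$ this follows from the choice of mesh. For $\tau>\tau_0$ the average is negative, because at least $pm/2$ terms are below $-1/p$ and all terms are below $1/2$.

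There are $e^{O(m)}$ grid vectors. It therefore suffices to show that $m^{-1}\ln\PP(\V G^\tp\diag(\V y')\V G\succeq0)\to-\infty$ along every sequence of grid vectors in $\cB_1$ satisfying \eqref{grid}. Passing to subsequences, we may assume that their empirical laws converge.

Let $\mathcal E$ be the set of matrices $\V G$ such that $\|\V G\|\le C\sqrt m$ and $\V G^\tp\diag(\V y')\V G$ has at least $cm$ eigenvalues below $-\eta m/4$. By \eqref{grid} and Lemma \ref{l:edge}, for suitable $c,C>0$ this set has probability at least $1/2$ for large $m$. Suppose $\V G\in\mathcal E$ and $\V G'^\tp\diag(\V y')\V G'\succeq0$. For each of the corresponding orthonormal eigenvectors $\V x$, the number $\delta=\|(\V G'-\V G)\V x\|$ satisfies
\[
2C\sqrt m\,\delta+\delta^2\ge\eta m/4 .
\]
Summing $\delta^2$ over these eigenvectors gives $\|\V G'-\V G\|_F\ge c'm$. By Gaussian concentration, the set of such $\V G'$ has probability at most $e^{-c'^2m^2/2}$. This proves the claim.

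\textbf{Step 2: The linear conditions.} Let $\mathcal Y$ be the set of $\V y\in\cB_1$ that satisfy \eqref{bulk} and $\sum_iy_ig_i^2=0$. It is compact and independent of $\V G$. Lemma \ref{l:gordon}(a), applied to $\V G^\tp$, gives
\[
\PP\big(\exists\V y\in\mathcal Y:\V G^\tp(\V g\circ\V y)=\V 0\big)\le2\,\PP\big(\exists\V y\in\mathcal Y:\langle\V\xi,\V g\circ\V y\rangle\ge\|\V\zeta\|\,\|\V g\circ\V y\|\big),
\]
with $\V\xi\in\R^m$ and $\V\zeta\in\R^d$.

Suppose the right side does not tend to zero. Along a subsequence, we can then choose realizations in that event for which $\|\V\zeta\|^2/m\to\kappa$ and the empirical laws of $(g_i,\xi_i,\sigma_i)$ converge to the law of $(g,\xi,\sigma)$ with bounded fourth moments. Along a further subsequence, the empirical laws of $(g_i,\xi_i,\sigma_i,y_i)$ converge to the law of some $(g,\xi,\sigma,Y')$, and the maximizers in \eqref{bulk} converge to some $t\le\tau_0$. In the limit, $|Y'|\le1$, $Y'=-\sigma$ on $\{\sigma\neq0\}$, and
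\[
\E[Y'g^2]=0,\qquad\E\varphi(tY')\ge\kappa-\eta,\qquad\E[Y'g\xi]\ge\sqrt{\kappa\,\E[Y'^2g^2]} .
\]
Thus $t>0$, and $(t,tY')$ satisfies Definition \ref{def} at the value $\kappa-\eta>\kappa^*$. This is a contradiction. Together with Step 1, it shows that w.h.p.\ \eqref{kkt} has no solution in $\cB_1$.\qed

\subsection{Proof of Theorem \ref{t:unif}(b)}

Choose $c'>c_u$ with $c'(1-s)<\sqrt{s\kappa}$. The limiting law $\nu$ of the signs satisfies
\[
\frac1\tau\Big(\int\varphi(\tau y)\,d\nu(y)-\kappa\Big)=-\frac{s\tau}{1-\tau^2}-\frac\kappa\tau\le-2\sqrt{s\kappa}\qquad(0<\tau<1).
\]
Apply Lemma \ref{l:edge} to $\V\sigma$ and to $-\V\sigma$. W.h.p.\ the matrix $\V Z=\sum_{i\in S}\sigma_i\V a_i\V a_i^\tp$ has a positive proportion of its eigenvalues below $-2c'(1-s)m$ and a positive proportion above $2c'(1-s)m$.

By the definition of $c_u$, we can fix $r\ge0$ and an integer $k$ with $\E|r\chi_k^2/k-g^2|<2c'(1+r)$, where the chi-square variable is independent of $g$. Let $\V x_0$ be a unit eigenvector of the first kind. Let $\V\Pi$ project onto $k$ orthonormal eigenvectors of the second kind, and put $\V H=r\V\Pi/k-\V x_0\V x_0^\tp$. This matrix is independent of the $\V a_i$ with $i\notin S$. By the law of large numbers, w.h.p.
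\[
\|\cA_{S^c}(\V H)\|_1<2c'(1+r)(1-s)m<\langle\V Z,\V H\rangle .
\]
The right side of \eqref{dirder} is the directional derivative of the objective at $\V X_0$, and it is negative. Since $\V X_0+\tau\V H\succeq0$ for $0\le\tau\le1$, the matrix $\V X_0$ is not a solution.\qed

\appendix
\section{Auxiliary Lemmas and Proofs of the Propositions}\label{s:app}

\subsection{Auxiliary Lemmas}

We use two forms of Gaussian concentration \cite{Ledoux}. A $\Lambda$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\E e^{2(f-\E f)}\le e^{2\Lambda^2}$. The points at distance at least $r$ from a set of measure at least $1/2$ have measure at most $e^{-r^2/2}$.

\begin{lemma}[\cite{Gordon,TOH}]\label{l:gordon}
Let $\V G\in\R^{m\times d}$, $\V\xi\in\R^m$ and $\V\zeta\in\R^d$ have independent standard normal entries.
\begin{itemize}
\item[(a)] For every closed set $\cK\subset\R^d\times\R^m$,
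\[
\PP\big(\exists(\V v,\V w)\in\cK:\V G\V v=\V w\big)\le2\,\PP\big(\exists(\V v,\V w)\in\cK:\big\|\V w-\|\V v\|\V\xi\big\|\le\langle\V\zeta,\V v\rangle\big).
\]
\item[(b)] Let $\V v$ and $\V u$ range over compact convex sets, and let $\Psi(\V v,\V u)$ be continuous, convex in $\V v$ and concave in $\V u$. For every $r\in\R$,
\[
\PP\big(\min_{\V v}\max_{\V u}[\V u^\tp\V G\V v+\Psi]>r\big)\le2\,\PP\big(\min_{\V v}\max_{\V u}[\|\V v\|\langle\V\xi,\V u\rangle+\|\V u\|\langle\V\zeta,\V v\rangle+\Psi]\ge r\big).
\]
\end{itemize}
\end{lemma}

Part (a) is Gordon's min--max comparison applied to $\min_{(\V v,\V w)\in\cK}\max_{\|\V u\|=1}\langle\V u,\V G\V v-\V w\rangle$, first for compact $\cK$ and then by exhaustion. Part (b) is the convex Gaussian min--max theorem.

\begin{lemma}[{\cite[Lemma 3.1]{SX}}, applied to the nuclear norm ball]\label{l:SX}
There are absolute constants $c,C>0$ such that, if $0<\delta<1$ and $N\ge C\delta^{-2}n$, then with probability at least $1-e^{-c\delta^2N}$ every symmetric $\V H$ satisfies
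\[
\Big|\frac1N\sum_{i=1}^N|\V a_i^\tp\V H\V a_i|-\E|\V a^\tp\V H\V a|\Big|\le\delta\|\V H\|_* .
\]
\end{lemma}

\begin{lemma}\label{l:edge}
Let $\V G$ be an $m\times d$ standard Gaussian matrix with $d/m\to\kappa\in(0,\infty)$. Let $\V y\in[-1,1]^m$ be deterministic, with empirical law converging to a finitely supported law $\nu$ that has an atom at $-1$. If
\[
r>\sup_{0<\tau<1}\frac1\tau\Big(\int\varphi(\tau y)\,d\nu(y)-\kappa\Big),
\]
then for some $c>0$, w.h.p.\ $\V G^\tp\diag(\V y)\V G$ has at least $cm$ eigenvalues below $rm$.
\end{lemma}

\begin{proof}
We use the Marchenko--Pastur theorem for real diagonal weights \cite[Theorem 1.1]{SB}. It says that the spectral law of $d^{-1}\V G^\tp\diag(\V y)\V G$ converges to a law $\mathsf m$ whose Stieltjes transform $S(x)=\int(x'-x)^{-1}d\mathsf m(x')$ satisfies
\[
\kappa xS(x)=\int\varphi(yS(x))\,d\nu(y)-\kappa\qquad(\operatorname{Im}x>0).
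\]
The support of $\mathsf m$ is bounded; let $x_-$ be its left end. On $(-\infty,x_-)$ the function $S$ is positive and continuous, and it tends to $0$ at $-\infty$. It cannot equal $1$ there, since the atom at $-1$ would make the right side unbounded near such a point. So $0<S<1$ on this interval, and the identity extends to it by continuity. Dividing by $S$ and letting $x\uparrow x_-$ gives $\kappa x_-<r$. Hence $\mathsf m$ has positive mass below $r/\kappa$.
\end{proof}

\subsection{Proof of Proposition \ref{p:size}}

The maximum defining $c_f$ is attained by weak compactness. Every admissible $\psi$ has $\E\psi\le\E|1-4g^2/9|<0.76$, so $c_f<0.38$. For the lower bound, let $\psi$ equal $1$ for $|g|\le1$, $\sgn(g\xi)$ for $1<|g|\le r$, and $-1$ for $|g|>r$, with $r$ chosen so that $\E[\psi g^2]=0$. Since $\E[g^2;|g|\le1]<0.2<\E[g^2;|g|>2.15]$, we have $r>2.15$. Thus
\[
\E\psi>0.682-0.032=0.65,\qquad\E[\psi g\xi]=\frac2\pi\big(e^{-1/2}-e^{-r^2/2}\big)>0.32 .
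\]

Now let $\psi$ be a maximizer and $t=c_f(1-2p)$. Put $Y=-t\sigma$ on $\{\sigma\ne0\}$ and
\[
Y=t\,\frac{p-q+(1-2p)\psi}{1-s}\quad\text{on }\{\sigma=0\}.
\]
Then $|Y|\le t$, $\E[Yg^2]=0$, $\E Y\ge2t^2$ and $\E[Yg\xi]\ge t^2$. By concavity, $\varphi(y)\ge(y-t^2)/(1-t^2)$ on $[-t,t]$, so $\E\varphi(Y)\ge t^2$. Hence \eqref{cons} holds with $\kappa=t^2$. The bound $\kappa^*\le1/2$ follows from $\varphi(Y)\le1/2$.

Finally, let $p=q$, and let $(t,Y)$ be feasible for some $\kappa>0$, with $Y$ a function of $(g,\xi,\sigma)$. Write $Y=t\psi(g,\xi)$ on $\{\sigma=0\}$. Then $\E[\psi g^2]=0$, and \eqref{cons} gives
\[
(1-s)t\,\E\psi\ge\kappa+st^2\ge2t\sqrt{s\kappa},\qquad(1-s)t\,\E[\psi g\xi]\ge t\sqrt{s\kappa}.
\]
Therefore $\sqrt{s\kappa}\le(1-s)c_f$.\qed

\subsection{Proof of Proposition \ref{p:profile}}\label{a:profile}

Write $\kappa=\kappa^*>0$ and $\alpha=1-s$. Let $\E_c$ denote expectation given $\sigma=0$.

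\textbf{Step 1: Multipliers and part (a).} A pair feasible for a value $\kappa'>0$ has $t\ge\kappa'$. It also has $p\varphi(-t)+1/2\ge0$, that is, $t\le1/(1+2p)$. Weak compactness in $L^2$ and concavity of the constraints then show that some pair $(t,Y)$ is feasible for $\kappa$ itself.

On the convex set of pairs satisfying \eqref{box}, consider the concave functionals
\[
\Phi_1=\E\varphi(Y)-\kappa,\qquad\Phi_2=\E[Yg\xi]-\sqrt{\kappa\,\E[Y^2g^2]} .
\]
By maximality of $\kappa$, no pair has $\Phi_1>0$, $\Phi_2>0$ and $\E[Yg^2]=0$. Separation in $\R^3$ gives $(\lambda,\lambda',h)\neq0$, with $\lambda,\lambda'\ge0$, such that
\[
\lambda\Phi_1+2\lambda'\Phi_2-h\,\E[Yg^2]\le0
\]
for all pairs. The optimal pair maximizes this expression and satisfies $\lambda\Phi_1=\lambda'\Phi_2=0$. Since $p,q<1/2$, the quantity $\E[Yg^2]$ takes both signs under \eqref{box}. So $(\lambda,\lambda')\neq0$.

If $\lambda'=0$, then on $\{\sigma=0\}$ the variable $Y$ is the unique maximizer of $\lambda\varphi(y)-hyg^2$. It does not depend on $\xi$, so $\Phi_2<0$, which is impossible. We may thus take $\lambda'=1$, and then $\Phi_2=0$. With $\theta=\sqrt{\kappa/\E[Y^2g^2]}$, the first-order condition in $Y$ is \eqref{Y}. Note also that
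\begin{equation}\label{cleanmean}
\E_c[Yg^2]=t(p-q)/\alpha\ge0 .
\end{equation}

Suppose $\lambda=0$. On $\{\sigma=0\}$ we then have $Y=[(\xi/g-h/2)/\theta]_t$, where $[\cdot]_t$ is truncation to $[-t,t]$. So \eqref{cleanmean} forces $h\le0$. For $r\ge0$, the function $[r+x]_t+[r-x]_t$ is nonincreasing in $x\ge0$. Hence $\E_c[Y\mid g]$ is a nondecreasing function of $|g|$, and Chebyshev's association inequality gives $\E_cY\le\E_c[Yg^2]$. It follows that $\E\varphi(Y)\le\E Y\le\E[Yg^2]=0$, a contradiction. Therefore $\lambda>0$ and $\Phi_1=0$, which proves (a).

\textbf{Step 2: Products of normal variables and part (b).} For real $y$ put
\[
A=\theta y+h/2,\qquad R=\sqrt{1+A^2},\qquad\rho=\rho(y)=R+A,
\]
so that $\rho^{-1}=R-A$. For $|y|<t$ also put $u=1+y$ and $B=\lambda/(2u^2)$. By \eqref{Y}, on $\{\sigma=0\}$ we have $Y>y$ exactly when $g(Ag-\xi)<B$. Equivalently,
\[
\sgn(g)\xi>b:=A|g|-B/|g| .
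\]
Let $\mathfrak n$ be the standard normal density. The substitution $g^2=(B/R)e^x$ gives
\[
M_j:=\E\big[|g|^j\mathfrak n(b)\big]=\frac{e^{AB}}\pi\Big(\frac BR\Big)^{(j+1)/2}K_{(j+1)/2}(RB),
\]
where $K_\nu(r)=\int_0^\infty e^{-r\cosh x}\cosh(\nu x)\,dx$. From $K_0<K_1$ and $K_2(r)=K_0(r)+2K_1(r)/r$ we get
\begin{equation}\label{bessel}
BM_{-1}<RM_1,\qquad M_3\ge2M_1/R^2 .
\end{equation}
Gaussian integration by parts, in $\xi$ for the first two lines and in $g$ for the third, yields
\begin{equation}\label{levels}
\begin{aligned}
\E_c[g\xi;\,Y>y]&=M_1,\\
\E_c[\xi^2-1;\,Y>y]&=AM_1-BM_{-1}>-M_1/\rho,\\
\E_c[g^2-1;\,Y>y]&=-AM_1-BM_{-1}>-\rho M_1 .
\end{aligned}
\end{equation}

For a smooth function $f$ and a centered polynomial $P(g,\xi)$, the outliers contribute nothing to $\E[f(Y)P]$. Thus
\begin{equation}\label{layer}
\E[f(Y)P]=\alpha\int_{-t}^tf'(y)\,\E_c[P;\,Y>y]\,dy .
\end{equation}
Moreover $\partial b/\partial y=\theta|g|+\lambda/(u^3|g|)$, so for $j=0,2$,
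\begin{equation}\label{dens}
\frac d{dy}\E_c[g^j;\,Y\le y]=\theta M_{j+1}+\lambda u^{-3}M_{j-1}.
\end{equation}
Combining (a) with \eqref{bessel}--\eqref{dens}, we obtain
\begin{align}
\kappa&=\theta\,\E[Yg\xi]=\alpha\int_{-t}^t\theta M_1\,dy,\label{k1}\\
\kappa&=\theta^2\E[Y^2g^2]\ge\alpha\int_{-t}^t\theta^2y^2\Big(\frac\lambda{u^3}+\frac{2\theta}{R^2}\Big)M_1\,dy .\label{k2}
\end{align}
Part (b) follows from \eqref{k1} and \eqref{dens} with $j=0$.

\textbf{Step 3: Reduction of part (c).} For $\rho_0>0$ take $\mu=1/\rho_0-\theta$. Then $W+\mu g=\xi+g/\rho_0-\theta(1+Y)g$. Expanding the square and using (a), we find
\[
Q=\E\big[\varphi(Y)(\xi+g/\rho_0)^2\big]-\kappa .
\]
Since $\E\varphi(Y)=\kappa$ and $\varphi'(y)=u^{-2}$, formulas \eqref{levels} and \eqref{layer} give
\[
\rho_0^2Q=\kappa+\E\Big[\varphi(Y)\big(\rho_0^2(\xi^2-1)+2\rho_0g\xi+g^2-1\big)\Big]>\kappa-\alpha\int_{-t}^t\frac{(\rho-\rho_0)^2}{\rho u^2}M_1\,dy .
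\]
We choose $\rho_0=\rho(y_0)$ for a suitable $y_0$. From $\rho-\rho^{-1}=2\theta y+h$,
\[
\frac{(\rho-\rho_0)^2}{\rho}=\theta^2(y-y_0)^2\,\Omega,\qquad\Omega=\frac{4\rho}{(\rho+1/\rho_0)^2}.
\]
The arithmetic--geometric mean inequality gives $\Omega\le\rho_0$. If $y\ge y_0$, then $\rho\ge\rho_0$, and so $\Omega\le\rho/R^2\le3\sqrt3/4<4/3$.

By \eqref{k1} and \eqref{k2}, it is enough to prove one of the following for all $|y|<t$:
\[
\text{(I)}\quad\frac{(\rho-\rho_0)^2}\rho\le\theta u^2;\qquad\qquad\text{(II)}\quad y_0=0\ \text{ and }\ \Omega\le\frac\lambda u+\frac{2\theta u^2}{R^2}.
\]

\textbf{Step 4: Three cases in which (I) holds.}

If $t\le1/2$, take $y_0=-1/2$. Since $0<\rho'<2\theta$, we have
\[
(\rho-\rho_0)^2/\rho\le\rho-\rho_0\le\theta(1+2y)\le\theta u^2 .
\]

If $\theta t\le3/4$, take $y_0=-t$. Then $(y+t)/u\le2t/(1+t)\le\sqrt t$, so
\[
\theta^2(y+t)^2\Omega\le\tfrac43\theta^2tu^2\le\theta u^2 .
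\]

If $h\le\theta+1/\theta$, take $y_0=-1$. Then $\rho_0-1/\rho_0=h-2\theta\le1/\theta-\theta$, so $\rho_0\le1/\theta$. Thus $\theta^2u^2\Omega\le\theta u^2$.

\textbf{Step 5: The remaining case.} Now $t>1/2$, $\theta t>3/4$ and $h>\theta+1/\theta\ge2$. We first bound $\lambda$ from below. The derivative of the objective in \eqref{Y} is nonnegative at $Y$ unless $Y=-t$. Hence
\[
\E_c\Big[(t+Y)\big(2g\xi-hg^2-2\theta Yg^2+\lambda\varphi'(Y)\big)\Big]\ge0 .
\]
By \eqref{cleanmean} and the bound $Yg\xi-\theta Y^2g^2\le\xi^2/(4\theta)$, this implies
\[
ht\le\frac1{2\theta}+\lambda\,\E_c[(t+Y)\varphi'(Y)] .
\]
We have the identity $(t+y)\varphi'(y)=t-(2t-1)\varphi(y)-(1-t)\varphi(y)^2$. Also $\E_c\varphi(Y)\ge0$, because $\E\varphi(Y)>0$ while $p\varphi(-t)+q\varphi(t)\le0$. So the last expectation is at most $t$, and
\begin{equation}\label{lam}
\lambda\ge h-\frac1{2\theta t}>h-\frac23>\frac43 .
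\end{equation}
Take $y_0=0$. Then $\rho_0=h+1/\rho_0<h+1/2$, so \eqref{lam} and $h>2$ give $\rho_0/2<\lambda$. We verify (II) in three ranges of $u$.

If $u\le1/2$, then $u\Omega\le\rho_0/2<\lambda$.

If $1/2<u\le1$, then
\[
A\ge\theta(u-\tfrac12)+\frac1{2\theta}\ge\sqrt{2u-1}.
\]
Hence $u\le R^2/2$ and $1\le\rho\le\rho_0$. The function $x\mapsto(\rho x+1)^2/x$ increases for $x\ge1/\rho$, and therefore
\[
R^2\Omega=\rho_0\cdot\frac{(\rho^2+1)^2/\rho}{(\rho\rho_0+1)^2/\rho_0}\le\rho_0 .
\]
Again $u\Omega\le\rho_0/2<\lambda$.

If $u>1$, then $\Omega\le\rho/R^2<2/R$. Since $\theta>3/4$, \eqref{lam} gives $\lambda\theta>1$, so
\[
\frac\lambda u+\frac{2\theta u^2}{R^2}\ge\frac{2\sqrt{2\lambda\theta u}}R>\frac2R .
\]
This proves (II) and completes the proof of (c).\qed

\end{document}
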